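# Constants of equivalence of Bessel and Sobolev norms in high dimension

Claude

*Autonomous unpublished manuscript*

**Abstract.** The best constants in the equivalence of the Bessel and Sobolev norms of order $r$ on $\mathbb R^d$ are determined for every exponent $1<q<\infty$, up to factors that are polynomial in $r$ and independent of $d$. Both constants are described by one elementary function $\rho_q(r,d)$. When $q\ne2$ and $r$ is proportional to $d$, one constant grows at most polynomially and the other exponentially, at a rate that is computed exactly. The rates for conjugate exponents differ. Upper bounds are proven by the method of rotations and a dimension-dependent hypercontractive inequality. Matching lower bounds come from networks with a continuum of Gaussian units. Consequences for approximation by Gaussian networks are given.

*Keywords:* Bessel and Sobolev norms; higher-order Riesz transforms; dependence on dimension; hypercontractivity; Gaussian-radial-basis-function networks

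## 1. Introduction

For an integer order $r$ and $1<q<\infty$, the smoothness of a function on $\mathbb R^d$ can be measured by its Bessel norm or by its Sobolev norm. By a theorem of Calderón [3], the two are equivalent. Bessel norms suit approximation by Gaussian radial-basis-function (RBF) networks, because Bessel potentials are mixtures of Gaussians. Kainen, Kůrková and Sanguineti [7] bounded the error of such networks in terms of Bessel norms of order $r>d/2$. To restate their bounds in terms of derivatives, they estimated one constant of equivalence for $q=2$, where Plancherel's identity applies. In their setting the order must grow with the number of variables. This suggests a question that seems not to have been considered: *how large are the constants in Calderón's theorem when $q\neq2$ and both $r$ and $d$ are large?*

The question concerns Riesz transforms of order $r$, and earlier work on these fixes one of the two parameters. For fixed order, bounds independent of $d$ were proven by Stein [13], Duoandikoetxea and Rubio de Francia [6], and Pisier [11]; see [8] for recent developments. For fixed dimension, sharp growth is known for powers of the planar Riesz and Beurling transforms [4,5] and for unimodular homogeneous multipliers [2], with constants that depend on $d$. Neither kind of result gives the rate of growth when $r$ is comparable to $d$.

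Here we find that rate. Let $A_q(r,d)$ and $B_q(r,d)$ be the least constants in

$$\|f\|_{W^{q,r}}\le A_q(r,d)\,\|f\|_{L^{q,r}},\qquad \|f\|_{L^{q,r}}\le B_q(r,d)\,\|f\|_{W^{q,r}},\tag{1}$$

where the Sobolev norm $\|\cdot\|_{W^{q,r}}$ is weighted so as to equal the Bessel norm $\|\cdot\|_{L^{q,r}}$ when $q=2$. We show that, for all $r\ge1$ and $d\ge2$, these constants are within a factor $C_qr$ of $\max\{1,\rho_q(r,d)\}$ and $\max\{1,1/\rho_q(r,d)\}$, respectively. The function $\rho_q$ is given in (4) below. For example, when $r/d\to1/2$,

$$A_{4/3}(r,d)^{1/d}\to1.169\ldots,\qquad B_4(r,d)^{1/d}\to1.134\ldots,$$

while $B_{4/3}$ and $A_4$ are $O(d)$. Thus the usual duality argument, which bounds $B_4$ by $A_{4/3}$, loses an exponential factor.

Several ingredients are borrowed. The Gaussian form of the method of rotations is Pisier's [11]. It already yields the polynomial bounds. Together with Nelson's hypercontractivity [9], it also yields a dimension-free exponential bound, which would give $3^{1/4}=1.316\ldots$ for both limits above. We replace Nelson's inequality by its dimension-dependent refinement due to Bakry, Bolley and Gentil [1]. Our test functions are of the type used in [2,4]. What is new is the pair of dimension-dependent upper bounds, the left inverse of the Riesz transform that replaces its adjoint when $q>2$, and the proof that upper and lower bounds match at every ratio $r/d$.

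Section 2 fixes notation and collects auxiliary facts. Upper bounds are proven in Section 3 and lower bounds in Section 4. They are combined into the main theorem in Section 5. Section 6 returns to Gaussian networks.

## 2. Bessel and Sobolev norms

Functions are complex-valued or, where stated, take values in a finite-dimensional Hilbert space. Tensors carry the Euclidean norm $|\cdot|$ of their entries, and $\|f\|_q$ is the $\mathcal L^q(\mathbb R^d)$-norm of $|f|$. The operator $m(D)$ multiplies $e^{i\xi\cdot x}$ by $m(\xi)$; for vector-valued $m$ and $f$, the product is the tensor product. We write $q'=q/(q-1)$. The notation $X\lesssim Y$ means $X\le CY$ with $C$ depending only on $q$, and $X\asymp Y$ means $X\lesssim Y\lesssim X$.

The *Bessel norm* and the *Sobolev norm* are

$$\|f\|_{L^{q,r}}=\|(1-\Delta)^{r/2}f\|_q,\qquad \|f\|_{W^{q,r}}=\Big\|\Big(\sum_{j=0}^r\binom rj|\nabla^jf|^2\Big)^{1/2}\Big\|_q,\tag{2}$$

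where $\nabla^jf$ is the tensor of all $d^j$ partial derivatives of order $j$. The Bessel norm of [7] is $(2\pi)^{-d/2}$ times ours. In (2), the term $|\partial^\alpha f|^2$ has total weight $r!/(\alpha!\,(r-|\alpha|)!)$. These are the multinomial coefficients that appear in [7, Section 5], and they are the only weights for which the two norms agree when $q=2$.

The *Riesz transform of order $r$* is $R^r=\nabla^r(-\Delta)^{-r/2}$, with multiplier $(i\xi/|\xi|)^{\otimes r}$. Let $\dot A_q(r,d)$ and $\dot B_q(r,d)$ be the least constants in

$$\|R^rw\|_q\le\dot A_q(r,d)\|w\|_q,\qquad\|w\|_q\le\dot B_q(r,d)\|R^rw\|_q.$$

A standard transference argument relates them to the constants in (1).

**Proposition 2.1.** *For $1<q<\infty$ and positive integers $r,d$,*

$$\max\{1,\dot A_q(r,d)\}\le A_q(r,d)\le\dot A_q(r,d+1),$$

*and the same holds with $B$ in place of $A$.*

**Proof.** By density, it suffices to consider $w$ with $\hat w\in C_c^\infty(\mathbb R^d\setminus\{0\})$. Put $f=(-\Delta)^{-r/2}w$ and $f_t(x)=f(tx)$. The ratio $\|f_t\|_{W^{q,r}}/\|f_t\|_{L^{q,r}}$ tends to $1$ as $t\to0$ and to $\|R^rw\|_q/\|w\|_q$ as $t\to\infty$. This gives the left inequalities.

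Next take $\chi$ on $\mathbb R$ with $\hat\chi\in C_c^\infty$ and $\|\chi\|_q=1$. Put $F_\varepsilon(x_0,x)=\varepsilon^{1/q}e^{ix_0}\chi(\varepsilon x_0)w(x)$, so that $\|F_\varepsilon\|_q=\|w\|_q$. If $m$ is the multiplier of $R^r$ on $\mathbb R^{d+1}$, then

$$m(1+\varepsilon\zeta,\xi)\hat\chi(\zeta)\hat w(\xi)\to m(1,\xi)\hat\chi(\zeta)\hat w(\xi)$$

in the Schwartz space as $\varepsilon\to0$. Hence $\|R^rF_\varepsilon\|_q\to\|m(1,D)w\|_q=\|(1-\Delta)^{-r/2}w\|_{W^{q,r}}$, which gives the right inequalities. □

For $q=2$ all four constants equal $1$, and we set $\rho_2=1$. For $q\ne2$, put $\theta=2/q-1\in(-1,1)$. For real $r,d>0$, let $u$ be the unique root between $0$ and $\theta$ of

$$d(\theta-u)(1+u)=4ru.\tag{3}$$

Define

$$I(\theta,u)=\theta\log\frac\theta u+(1-\theta)\log\frac{1-\theta}{1-u},\qquad \rho_q(r,d)=\Big(\frac{1+u}{1-u}\Big)^{r/2}e^{dI(\theta,u)/4}.\tag{4}$$

Since $u$ depends only on $q$ and $r/d$, we have $\rho_q(r,d)=\rho_q(r/d,1)^d$.

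**Lemma 2.2.** *Let $q\ne2$ and $\rho=\rho_q(r,d)$.*

(i) *$\partial_r\log\rho=\frac12\log\frac{1+u}{1-u}$, and $\rho\to1$ as $r\to0$.*

(ii) *$\log\rho$ has the sign of $\theta$, its modulus increases with $r$, and $|\log\rho|\asymp d\log(1+r/d)\le r$.*

(iii) *The ratio $\rho_q(r,d+1)/\rho_q(r,d)$ and its reciprocal are $\lesssim(1+r/d)^{1/4}$.*

**Proof.** Equation (3) says that $u$ is a stationary point of $\frac r2\log\frac{1+u}{1-u}+\frac d4I(\theta,u)$. This gives the derivative in (i), and also $\partial_d\log\rho=I(\theta,u)/4$. By (3),

$$\frac\theta u=1+\frac{4r}{d(1+u)}\asymp1+\frac rd.$$

So $u\to\theta$ and $\rho\to1$ as $r\to0$. Moreover $|\partial_r\log\rho|\asymp|u|\asymp d/(d+r)$, and (ii) follows by integration in $r$. Finally $|I(\theta,u)|\le\log(1+r/d)+C_q$, and (iii) follows by integration in $d$. □

Let $\phi_t$ be the centered Gaussian density on $\mathbb R^d$ with variance $t$ in each coordinate. Put $P_tg=\phi_t*g$ and $P_0g=g$. We call a pair $(a,\kappa)$ *admissible for $p$* if there is $T>0$ such that, for all $t>0$ and all bounded measurable $g\ge0$,

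$$\big(P_t[(P_{at}g)^2]\big)^{1/2}\le\kappa\,\big(P_{Tt}[g^p]\big)^{1/p}\quad\text{pointwise on }\mathbb R^d.\tag{5}$$

For $p\ge2$, the pair $(0,1)$ is admissible by Hölder's inequality. For $p<2$ we use the following theorem. It is the case $q_1=p$, $q_2=2$ of [1, Theorem 4.1(iii)] for the Euclidean heat semigroup.

**Theorem 2.3 (Bakry–Bolley–Gentil).** *Let $1<p<2$, $\vartheta=2/p-1$, and $0<v<1$. Then (5) holds with*

$$a=\frac{2v}{1-v},\qquad T=\frac{a+2}p,\qquad\kappa=e^{dI(\vartheta,v)/4}.$$

For $y\ne0$, let $\mathcal H_y$ be the directional Hilbert transform, with multiplier $-i\operatorname{sgn}(y\cdot\xi)$. For $1<p<\infty$, its norm on Hilbert-space-valued $\mathcal L^p$ is at most a constant $h_p$ that depends only on $p$. This follows from the one-dimensional theorem [12, Chapter II] and Fubini's theorem.

## 3. Upper bounds by rotations

In this section, functions may take values in any finite-dimensional Hilbert space. We first bound a family of smooth multipliers pointwise and then integrate them over dilations. Let $Z$ be a standard Gaussian vector in $\mathbb R^d$. For $0\le\lambda<1$ and $S>0$, put

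$$m_{\lambda,S}(\xi)=\frac{i^r}{\sqrt{r!}}\;\mathbb E\big[(\xi+\sqrt\lambda\,Z)^{\otimes r}\big]\,e^{-S|\xi|^2/2}.$$

**Lemma 3.1.** *For every integer $r\ge0$ and every Schwartz function $g$,*

$$|m_{\lambda,1/(1-\lambda)}(D)g|^2\le(1-\lambda^2)^{-d/2}\,P_{1/(1-\lambda^2)}\big[|g|^2\big].$$

**Proof.** Define the symmetric Hermite tensors $H_r$ by $e^{z\cdot y-|z|^2/2}=\sum_r\langle H_r(y),z^{\otimes r}\rangle/r!$. The Hermite polynomial of multi-index $\alpha$, $|\alpha|=r$, has squared Gaussian norm $\alpha!$ and occurs $r!/\alpha!$ times among the entries of $H_r$. So Bessel's inequality gives

$$\big|\mathbb E[H_r(Z)\otimes F(Z)]\big|^2\le r!\;\mathbb E|F(Z)|^2.\tag{6}$$

Fix $x$, let $c=1-\lambda$, and take $F(y)=g(x+y/c)\,\phi_c(y)/\phi_1(y)$. When $g(x)=e^{i\xi\cdot x}$, a Gaussian integration gives

$$\mathbb E\big[e^{z\cdot Z-|z|^2/2}F(Z)\big]=g(x)\,e^{-|\xi|^2/(2c)}\,e^{iz\cdot\xi-\lambda|z|^2/2}=g(x)\,e^{-|\xi|^2/(2c)}\;\mathbb E\,e^{iz\cdot(\xi+\sqrt\lambda Z)}.$$

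Comparing terms of degree $r$ in $z$, we get $\mathbb E[H_r(Z)\otimes F(Z)]=\sqrt{r!}\;m_{\lambda,1/c}(D)g(x)$. By Fourier inversion, this identity holds for all Schwartz $g$.

Since $\phi_c^2/\phi_1=(c(2-c))^{-d/2}\phi_{c/(2-c)}$ and $c(2-c)=1-\lambda^2$, the quantity $\mathbb E|F(Z)|^2$ is the right-hand side of the asserted inequality at $x$. Now apply (6). □

The next proposition turns each admissible pair into two inequalities for $R^r$. For $\lambda=0$ they are dual to each other. For $\lambda>0$, the second uses a left inverse of $R^r$ that need not be its adjoint.

**Proposition 3.2.** *Let $r$ be odd, $1<p<\infty$, $(a,\kappa)$ admissible for $p$, $0\le\lambda<1$, and $S=(1+a+\lambda)/(1-\lambda^2)$. Then*

(i) $\displaystyle\|R^rw\|_p\le\frac\pi2\,h_p\,r^{3/4}\,(1+a)^{r/2}\,\kappa\,\|w\|_p$;

(ii) $\displaystyle\|w\|_{p'}\le\frac\pi2\,h_p\,r^{3/4}\,(1+\lambda S)^{1/2}\Big(\lambda+\frac1S\Big)^{-r/2}\frac{\kappa}{(1-\lambda^2)^{d/4}}\,\|R^rw\|_{p'}$.

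**Proof.** It suffices to treat Schwartz functions. Put $m=m_{\lambda,S}$, $t=1/(1-\lambda^2)$, and $\kappa_1=\kappa(1-\lambda^2)^{-d/4}$. Then $m(D)=m_{\lambda,1/(1-\lambda)}(D)P_{at}$. Since $|P_{at}g|\le P_{at}|g|$, Lemma 3.1 and (5) give

$$|m(D)g|\le\kappa_1\big(P_{Tt}[|g|^p]\big)^{1/p}.$$

The convolution kernel $K$ of $m(D)$ is an odd Schwartz function. Evaluating the last inequality at the origin, we obtain

$$\Big|\int K(y)\otimes F(y)\,dy\Big|\le\kappa_1\Big(\int|F(y)|^p\phi_{Tt}(y)\,dy\Big)^{1/p}\tag{7}$$

for Schwartz $F$. By dominated convergence, (7) holds for all bounded measurable $F$.

As $m(\xi)=-i\int K(y)\sin(y\cdot\xi)\,dy$, Dirichlet's integral gives

$$M(\xi):=\int_0^\infty m(s\xi)\,\frac{ds}s=-\frac{i\pi}2\int K(y)\operatorname{sgn}(y\cdot\xi)\,dy.$$

Thus $M(D)g(x)=\frac\pi2\int K(y)\otimes\mathcal H_yg(x)\,dy$. Apply (7) to $F(y)=\mathcal H_yg(x)$, raise to the power $p$, and integrate in $x$. The result is

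$$\|M(D)g\|_p\le\tfrac\pi2\,h_p\,\kappa_1\|g\|_p.\tag{8}$$

The Hermitian product $J=\langle M(\xi),(i\xi/|\xi|)^{\otimes r}\rangle$ does not depend on $\xi\ne0$. Writing $r=2n+1$ and integrating the binomial expansion term by term, we find

$$J=\frac1{\sqrt{r!}}\int_0^\infty\mathbb E(s+\sqrt\lambda Z_1)^r\,e^{-Ss^2/2}\,\frac{ds}s=\sqrt{\frac\pi{2S}}\;\frac{\sqrt{r!}}{2^nn!}\sum_{j=0}^n\binom nj\frac{\lambda^{n-j}S^{-j}}{2j+1}.$$

The sum is at least $(\lambda+1/S)^n/r$. Also $\sqrt{r!}/(2^nn!)\ge(r/2)^{1/4}$, because $\binom{2n}n\ge4^n/\sqrt{4n+1}$. Hence

$$J\ge r^{-3/4}(1+\lambda S)^{-1/2}(\lambda+1/S)^{r/2}.\tag{9}$$

For $\lambda=0$ we have $M(D)=JR^r$ and $S=1+a$, so (8) and (9) give (i). For every $\lambda$, Plancherel's identity gives

$$J\int\langle w,g\rangle=\int\langle R^rw,M(D)g\rangle.$$

Taking the supremum over $\|g\|_p\le1$ and using (8) and (9), we get (ii). □

It remains to choose the parameters.

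**Theorem 3.3.** *For $1<q<\infty$ and positive integers $r,d$,*

$$\dot A_q(r,d)\lesssim r^{3/4}\max\{1,\rho_q(r,d)\},\qquad\dot B_q(r,d)\lesssim r^{3/4}\max\{1,1/\rho_q(r,d)\}.$$

**Proof.** First let $r$ be odd. Proposition 3.2 with $p\ge2$, $(a,\kappa)=(0,1)$ and $\lambda=0$ gives $\dot A_q\lesssim r^{3/4}$ for $q\ge2$ and $\dot B_q\lesssim r^{3/4}$ for $q\le2$.

For $q<2$, use Theorem 2.3 with $p=q$ and $v=u$. Then $(1+a)^{r/2}\kappa=\rho_q(r,d)$, and Proposition 3.2(i) gives the bound on $\dot A_q$.

For $q>2$, put $p=q'$, $\vartheta=-\theta$ and $\omega=-u$, so that $0<\omega<\vartheta<1$. With $\tau=1-\vartheta+2\omega$, choose

$$\lambda=\frac{\vartheta-\omega}{1+\omega},\qquad v=\frac{(1+\vartheta)\omega}\tau.$$

Then

$$1+\lambda=\frac{1+\vartheta}{1+\omega},\qquad1-\lambda=\frac\tau{1+\omega},\qquad1-v=\frac{(1-\vartheta)(1+\omega)}\tau,$$

so $\lambda,v\in(0,1)$. The pair $(a,\kappa)$ from Theorem 2.3 has $a=2\omega(1+\lambda)/(1-\vartheta)$. Therefore

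$$S=\frac{1+\omega}{1-\vartheta},\qquad\lambda+\frac1S=\frac{1-\omega}{1+\omega}=\frac{1+u}{1-u},\qquad1+\lambda S=\frac{1-\omega}{1-\vartheta}\lesssim1,$$

and

$$\frac{e^{I(\vartheta,v)}}{1-\lambda^2}=\Big(\frac\vartheta\omega\Big)^\vartheta\Big(\frac{1+\omega}{1+\vartheta}\Big)^{1+\vartheta}=e^{-I(\theta,u)}.$$

Proposition 3.2(ii) now gives $\dot B_q\lesssim r^{3/4}/\rho_q(r,d)$.

These bounds hold for vector-valued functions, and $\rho_q(1,d)\asymp1$ by Lemma 2.2(ii). So for even $r$,

$$\|R^rw\|_q=\|R^1(R^{r-1}w)\|_q\asymp\|R^{r-1}w\|_q.$$

The even case follows because $|\log\rho_q|$ increases with $r$. □

## 4. Lower bounds by Gaussian networks

In this section, $d\ge2$ and $q\ne2$. Let $\gamma_b(x)=e^{-b|x|^2}$. We test $R^r$ on the functions

$$w_L=\int_{1/L}^Lb^{d/(2q)}\,\gamma_b\,\frac{db}b,\qquad L>1,$$

which are networks with a continuum of concentric Gaussian units.

Write $(x)_y=\Gamma(x+y)/\Gamma(x)$. The space of spherical harmonics of degree $k$ has dimension $N_k$, where

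$$N_0=1,\qquad N_k=\frac{2k+d-2}{k+d-2}\,\frac{(d-1)_k}{k!}\quad(k\ge1).$$

Choose a real orthogonal basis $\{Y_{kl}\}_l$ of this space whose members have mean square $1/N_k$ on the unit sphere. By the addition theorem [14, Chapter IV], $\sum_lY_{kl}^2=1$ on the sphere, and $\sum_lY_{kl}(\xi)Y_{kl}(\zeta)$ is a normalized Gegenbauer polynomial in $\xi\cdot\zeta$.

Let $E=\{k:0\le k\le r,\ k\equiv r\bmod2\}$. For unit vectors $\xi,\zeta$, the Gegenbauer expansion of a power [10, (18.18.17)] reads

$$(\xi\cdot\zeta)^r=\sum_{k\in E}c_k\sum_lY_{kl}(\xi)Y_{kl}(\zeta),\qquad c_k=\frac{r!\,N_k}{2^r\,\big(\frac{r-k}2\big)!\;(d/2)_{(r+k)/2}}.$$

For $d=2$, this is the Fourier expansion of $\cos^r$. Writing squared moduli as double Fourier integrals, we get for Schwartz $w$ the pointwise identity

$$|R^rw|^2=\sum_{k\in E}c_k\sum_l|Y_{kl}(D/|D|)w|^2.\tag{10}$$

**Proposition 4.1.** *As $L\to\infty$, the ratio $\|R^rw_L\|_q/\|w_L\|_q$ tends to $\sigma$, where*

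$$\sigma^2=\sum_{k\in E}c_k\mu_k^2,\qquad\mu_k=\frac{(d/(2q))_{k/2}}{(d/(2q'))_{k/2}}.$$

*In particular, $\dot A_q(r,d)\ge\sigma$ and $\dot B_q(r,d)\ge1/\sigma$.*

**Proof.** Let $Y$ be a homogeneous harmonic polynomial of degree $k\ge1$, and let $U=Y(D/|D|)$. We have

$$|\xi|^{-k}=\frac1{\Gamma(k/2)}\int_0^\infty t^{k/2-1}e^{-t|\xi|^2}dt.$$

Also $e^{t\Delta}\gamma_1=b^{d/2}\gamma_b$ with $b=1/(1+4t)$, and Hecke's identity [14, Chapter IV] gives $Y(D)\gamma_b=(2ib)^kY\gamma_b$. Therefore

$$U\gamma_1(x)=\frac{i^kY(x)}{\Gamma(k/2)}\int_0^1(1-b)^{k/2-1}b^{(d+k)/2-1}e^{-b|x|^2}\,db.\tag{11}$$

This function is bounded and is $O(|x|^{-d})$ at infinity.

With $x'=x/|x|$, put $V(s,x')=s^{d/(2q)}(U\gamma_1)(\sqrt s\,x')$. Then $|V(s,x')|\le C\psi(s)$, where $\psi(s)=\min\{s^{d/(2q)},s^{-d/(2q')}\}$. In this proof, $C$ may depend on everything but $L$, $s$ and $x$. By (11) and Euler's Gamma and Beta integrals,

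$$\int_0^\infty V(s,x')\,\frac{ds}s=i^k\,\Gamma(d/(2q))\,\mu_k\,Y(x')=:\Omega(x').$$

The bound on $V$ and this formula also hold for $k=0$.

Since $U$ commutes with dilations,

$$|x|^{d/q}\,Uw_L(x)=\int_{|x|^2/L}^{L|x|^2}V(s,x')\,\frac{ds}s.$$

Let $\chi_L$ be the indicator of $\{1/L<|x|^2<L\}$. The last integral differs from $\Omega(x')\chi_L(x)$ by at most $C\psi(|x|^2/L)+C\psi(L|x|^2)$. As the measure $|x|^{-d}dx$ is dilation invariant,

$$\big\|Uw_L-\Omega(x')|x|^{-d/q}\chi_L\big\|_q\le C.$$

On the other hand, $\||x|^{-d/q}\chi_L\|_q\to\infty$. Apply these facts to $Y=1$ and to every $Y_{kl}$ in (10), and use $\sum_lY_{kl}(x')^2=1$. □

The next proposition shows that $\sigma$ is governed by the same function $\rho_q$ as the upper bounds.

**Proposition 4.2.** *For all integers $r\ge1$ and $d\ge2$,*

$$r^{-1/4}\rho_q(r,d)\lesssim\sigma\lesssim r^{1/2}\rho_q(r,d).$$

**Proof.** Let $\eta(x)=x\log x-x$, with $\eta(0)=0$. Stirling's formula gives $n!\asymp\sqrt{n+1}\,e^{\eta(n)}$ for $n\ge0$, and $\Gamma(x)\asymp x^{-1/2}e^{\eta(x)}$ for $x\ge\min\{1/q,1/q'\}$. Moreover, $N_k\asymp\frac d{d+k}\,(d)_k/k!$. Thus $c_k\mu_k^2\asymp g(k)e^{\Phi(k)}$, where

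$$g(k)^2=\frac{r\,(d+r)\,d^2}{(r-k+1)(k+1)(d+k)^3}$$

and, for real $k\in[0,r]$,

$$\begin{aligned}\Phi(k)={}&\eta(r)-r\log2-\eta\big(\tfrac{r-k}2\big)-\eta\big(\tfrac{d+r+k}2\big)+\eta\big(\tfrac d2\big)+\eta(d+k)-\eta(d)-\eta(k)\\&+2\Big[\eta\big(\tfrac d{2q}+\tfrac k2\big)-\eta\big(\tfrac d{2q}\big)\Big]-2\Big[\eta\big(\tfrac d{2q'}+\tfrac k2\big)-\eta\big(\tfrac d{2q'}\big)\Big].\end{aligned}$$

*The maximum of $\Phi$.* Put $\delta=d/2$, $x=k+\delta$, $z=r+\delta$, and $y=(1+\theta)\delta x/(x^2+\theta\delta^2)$. Then

$$\Phi'(k)=\frac12\log\frac{z-x}{z+x}+\log\frac{(x+\delta)(x+\theta\delta)}{(x-\delta)(x-\theta\delta)}=\frac12\log\frac{z-x}{z+x}+\log\frac{1+y}{1-y},$$

$$-\Phi''(k)=\frac z{z^2-x^2}+\frac{2\delta}{x^2-\delta^2}+\frac{2\theta\delta}{x^2-\theta^2\delta^2}.$$

The third term is smaller in modulus than the second. Hence

$$0<-\Phi''(k)\le\frac1{r-k}+\frac2k\qquad(0<k<r).\tag{12}$$

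Define $k_*>0$ by the first equation below. The second then follows from (3) and shows that $k_*<r$:

$$k_*(k_*+d)=\frac{1+\theta}{1+u}\,rd,\qquad(r-k_*)(r+k_*+d)=r^2\Big(\frac{1-u}{1+u}\Big)^2.\tag{13}$$

At $k=k_*$, equations (3) and (13) give $x^2+\theta\delta^2=\theta(1+\theta)\delta^2/u$. Consequently

$$y=\frac{ux}{\theta\delta},\qquad1+y^2=\frac{(\theta-u)(1+u)+2u}\theta=\frac{2uz}{\theta\delta}.$$

So $2y/(1+y^2)=x/z$, which is equivalent to $\Phi'(k_*)=0$. By (12), $k_*$ is the maximum point.

Regard $\Phi(k_*)$ as a function of real $r>0$. It tends to $0$ as $r\to0$. By stationarity and (13), its derivative is

$$\log\frac r{\sqrt{(r-k_*)(r+k_*+d)}}=\log\frac{1+u}{1-u}.$$

Comparing with Lemma 2.2(i), we conclude that $e^{\Phi(k_*)}=\rho_q(r,d)^2$.

*The upper bound.* We have $g(k)\lesssim r\,((r-k+1)(k+1))^{-1/2}$, so $\sum_{k\in E}g(k)\lesssim r$. Hence $\sigma^2\lesssim r\,\rho_q(r,d)^2$.

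*The lower bound.* By (13), $k_*\gtrsim1$. Let $k$ be a point of $E$ nearest to $k_*$, so that $|k-k_*|\le1$. We claim that $|k-s|\,|\Phi''(s)|\lesssim1$ for $s$ strictly between $k$ and $k_*$. If $k>k_*$, then $k-s\le r-s$ and $s\gtrsim1$. If $k<k_*$, then $s-k\le s$, and $r-s\ge1$ because $k\le r-2$. In both cases the claim follows from (12). Taylor's formula with integral remainder now gives $\Phi(k_*)-\Phi(k)\lesssim1$.

By (13), $(k+1)(d+k)\asymp rd$ and $(d+k)^2\asymp d(d+r)$. Thus $g(k)^2\asymp1/(r-k+1)\gtrsim1/r$. Keeping only this term of the sum, we get $\sigma^2\gtrsim r^{-1/2}\rho_q(r,d)^2$. □

## 5. The constants of equivalence

The preceding estimates combine into the main result.

**Theorem 5.1.** *For every $1<q<\infty$ there is $C_q>0$ such that, for all integers $r\ge1$ and $d\ge2$,*

$$\frac1{C_q\sqrt r}\le\frac{A_q(r,d)}{\max\{1,\rho_q(r,d)\}}\le C_q\,r,\qquad\frac1{C_q\sqrt r}\le\frac{B_q(r,d)}{\max\{1,1/\rho_q(r,d)\}}\le C_q\,r.$$

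*The same inequalities hold for $\dot A_q$ and $\dot B_q$.*

**Proof.** The case $q=2$ is trivial. By Proposition 2.1, it suffices to bound $A_q,B_q$ from above and $\dot A_q,\dot B_q$ from below.

Proposition 2.1, Theorem 3.3 in dimension $d+1$, and Lemma 2.2(iii) give the upper bounds, with the factor $r^{3/4}(1+r/d)^{1/4}\le2r$.

Proposition 2.1 in dimension $d-1$ gives $\dot A_q,\dot B_q\ge1$. Propositions 4.1 and 4.2 give $\dot A_q\gtrsim r^{-1/4}\rho_q$ and $\dot B_q\gtrsim r^{-1/2}/\rho_q$. □

**Corollary 5.2.** *Let $q\ne2$, let $r=r_d$, and let $d\to\infty$.*

(i) *If $r_d/d\to\alpha\in(0,\infty)$, then*

$$A_q(r_d,d)^{1/d}\to\max\{1,\rho_q(\alpha,1)\},\qquad B_q(r_d,d)^{1/d}\to\max\{1,1/\rho_q(\alpha,1)\}.$$

(ii) *If in addition $q>2$, then $1<\lim B_q(r_d,d)^{1/d}<\lim A_{q'}(r_d,d)^{1/d}$.*

(iii) *Both $A_q(r_d,d)$ and $B_q(r_d,d)$ are bounded by a polynomial in $d$ if and only if $r_d=O(\log d)$.*

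**Proof.** (i) Use Theorem 5.1 and $\rho_q(r,d)=\rho_q(r/d,1)^d$.

(ii) The first inequality follows from Lemma 2.2(ii). The exponents $q$ and $q'$ have opposite values of $\theta$. The identity $\theta/u=1+4r/(d(1+u))$ shows that the positive root $u$ for $q'$ exceeds the modulus of the negative root for $q$. By Lemma 2.2(i), $\rho_{q'}>1/\rho_q$.

(iii) If $r_d=O(\log d)$, then $|\log\rho_q|=O(\log d)$ by Lemma 2.2(ii), and Theorem 5.1 gives polynomial bounds. Conversely, by the same two results, polynomial bounds imply

$$d\log(1+r_d/d)=O(\log d+\log r_d)=O\big(\log d+\log(1+r_d/d)\big).$$

For large $d$, the last term can be absorbed on the left. This forces $r_d=O(\log d)$. □

For $\alpha=1/2$, the root of (3) is $u=(\sqrt{33}-5)/4$ when $q=4/3$, and $u=(\sqrt{41}-7)/4$ when $q=4$. Substitution in (4) gives the numbers quoted in the introduction.

The function $\rho_q$ also connects the two regimes studied earlier. For fixed $r$ it tends to $(q-1)^{-r/2}$ as $d\to\infty$, the quantity supplied by Nelson's inequality when $q<2$. For fixed $d$ it is of order $(\sqrt r)^{\,d(1/q-1/2)}$, a power of the kind found in [2].

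The best powers of $r$ in Theorem 5.1 are not determined here. Some power is unavoidable in a statement covering all four constants. Indeed, for $d=2$ and even $r$, identity (10) gives $\dot B_q\le c_0^{-1/2}\asymp r^{1/4}$, whereas $1/\rho_q\asymp r^{1/2-1/q}$ grows faster when $q>4$.

## 6. Consequences for approximation by Gaussian RBFs

Let $G$ be the set of all translates of the Gaussians $\gamma_b$, $b>0$, and let $\operatorname{span}_nG$ be the set of linear combinations of $n$ of them. In our normalization, [7, Theorem 4.4(i)] implies that, for real-valued $f$ and real $s>d/2$,

$$\|f-\operatorname{span}_nG\|_2\le\frac{k_0(s,d)}{\sqrt n}\,\|f\|_{L^{1,s}},\qquad k_0(s,d)=\frac{\Gamma(s/2-d/4)}{(8\pi)^{d/4}\,\Gamma(s/2)}.\tag{14}$$

The continuity hypothesis made there can be dropped by density, since the Bessel potential of order $s$ belongs to $\mathcal L^2$.

Calderón's theorem does not extend to $q=1$. However, the polynomial bound on $B_q$ survives if a little smoothness is given up.

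**Proposition 6.1.** *There is an absolute constant $C$ such that, for all positive integers $r,d$,*

$$\|f\|_{L^{1,r-1/4}}\le C\,r^{3/4}\,\|f\|_{W^{1,r}}.$$

**Proof.** By density we may take $f$ in the Schwartz space. Let $g$ be a Schwartz function with $|g|\le1$. Lemma 3.1 with $\lambda=0$, after rescaling, gives $|\nabla^jP_tg|^2\le j!\,t^{-j}$. We have

$$\int P_t(1-\Delta)^rf\cdot\bar g=\sum_{j=0}^r\binom rj\int\langle\nabla^jf,\nabla^jP_tg\rangle.$$

The Cauchy–Schwarz inequality, applied pointwise, therefore yields

$$\|P_t(1-\Delta)^rf\|_1\le\Big(\frac{r!}{t^r}\sum_{j=0}^r\frac{t^j}{j!}\Big)^{1/2}\|f\|_{W^{1,r}}.$$

The last sum is at most $(1+1/r)^re^{tr/(r+1)}\le e^{1+t-t/(r+1)}$. Insert this into

$$(1-\Delta)^{r/2-1/8}f=\frac1{\Gamma(r/2+1/8)}\int_0^\infty(t/2)^{r/2+1/8}e^{-t/2}\,P_t(1-\Delta)^rf\,\frac{dt}t.$$

The resulting constant is

$$\frac{\sqrt{e\,r!}\;2^{-r/2}\,(r+1)^{1/8}\,\Gamma(1/8)}{\Gamma(r/2+1/8)},$$

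which is $O(r^{3/4})$ by Stirling's formula. □

**Corollary 6.2.** *Let $d\ge2$, $n\ge1$ and $r>d/2$ be integers, and let $f$ be real-valued.*

(i) *If $f\in W^{1,r}$, then*

$$\|f-\operatorname{span}_nG\|_2\le C\,r^{3/4}\,k_0(r-\tfrac14,d)\,\|f\|_{W^{1,r}}\;n^{-1/2}.$$

(ii) *If $1<q<\infty$, $f\in W^{q,r}$, and $(1-\Delta)^{r/2}f$ vanishes outside a set of measure $\nu<\infty$, then*

$$\|f-\operatorname{span}_nG\|_2\le C_q\,r\,\max\{1,1/\rho_q(r,d)\}\,k_0(r,d)\,\nu^{1/q'}\,\|f\|_{W^{q,r}}\;n^{-1/2}.$$

**Proof.** Part (i) follows from (14) and Proposition 6.1. For (ii), Hölder's inequality gives $\|f\|_{L^{1,r}}\le\nu^{1/q'}\|f\|_{L^{q,r}}$; now use (14) and Theorem 5.1. □

Part (ii) extends the Sobolev estimate of [7, Section 5] to $q\neq2$, and part (i) needs no hypothesis on supports.

More generally, Theorem 5.1 gives the cost of passing between the two norms in any estimate. For $1<q\le2$, a bound in terms of the Bessel norm becomes a bound in terms of the Sobolev norm at the cost of a factor $O(r)$, whatever the dimension. For $q>2$ and $r>d/2$, the cost is at least exponential in $d$, and it equals $1/\rho_q(r,d)$ up to a power of $r$.
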